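# NEAR-OPTIMAL (s, S) POLICIES IN POLYNOMIAL TIME FOR INFINITE HORIZON INVENTORY MODELS WITH MARKOVIAN DEMAND

Claude

*Autonomous unpublished manuscript*

We study the computation of state-dependent (s, S) policies in stationary infinite horizon inventory models with backlogging. Demands are bounded integers driven by an observed finite Markov chain. Surplus costs are convex and grow linearly in both directions, and the discounted fixed ordering cost does not rise in expectation. We give a deterministic algorithm whose policy has discounted cost at most $1+\varepsilon$ times the optimum, plus $\omega$, from every initial state. Its running time is polynomial in the binary length of the data, $1/\varepsilon$, and $\log(1/\omega)$. The result extends to storage and service constraints. It also extends to serial systems with any number of stages, linear surplus costs, a fixed cost at the top stage, and a backlog penalty large enough to justify ordering. For an irreducible chain with nonzero demand and a constant positive fixed cost, we obtain a fully polynomial-time approximation scheme for the long-run average cost of both the single location and the serial system.

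---

The form of the optimal policy under Markovian demand and fixed ordering costs is well understood. Karlin and Fabens (1959) expected it to have one pair (s, S) for each demand state, but the difficulty of the analysis led them to optimize a single common pair. Song and Zipkin (1993) and Sethi and Cheng (1997) proved that the state-dependent form is optimal. A stationary model with $L$ demand states is therefore solved by $2L$ numbers.

It does not follow that these numbers can be found efficiently. Dynamic programming keeps one variable for every inventory level, and the number of levels is exponential in the length of the data. Approximation schemes avoid this by rounding the value function once per period. Their errors accumulate with the horizon, so they are not polynomial when the discount factor is near one, and they do not address average cost.

With independent demands one can shorten the horizon by studying a single order cycle. Under Markovian demand an order is no longer a renewal, and the chain may take exponentially long to mix. Even one cycle may contain exponentially many periods.

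We show that near-optimal (s, S) policies can nevertheless be computed in polynomial time. The demand sizes, the effective horizon, and the mixing time affect the running time only through their logarithms. The proof has three ingredients.

1. Optimal stopping problems with monotone rewards can be solved approximately without stepping through periods or inventory levels.
2. The rounding errors can be treated as a perturbation of the surplus cost. The perturbed cost decomposes exactly, which also lets us pass from one location to a serial system.
3. Forcing the system to restart at suitably chosen random times costs little. The restarts leave only polynomially many order cycles to consider, however slowly the chain mixes.

Section 1 discusses earlier work, and Section 2 states the problem. Section 3 develops the approximation tools, which Section 4 uses to decompose the cost. Section 5 proves the main result, Theorem 5.1. Constrained models and serial systems are treated in Section 6, and the average cost criterion in Section 7. Section 8 contains closing remarks. One technical proof is given in the appendix.

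## 1. EARLIER WORK AND ITS RELATION TO OUR RESULTS

Scarf (1960) established the optimality of (s, S) policies for independent demands. Sethi and Cheng (1997) extended it to Markovian demands with state-dependent convex and fixed costs, and Beyer and Sethi (1997) treated average cost. For serial systems, Clark and Scarf (1960) introduced the decomposition by echelons. Chen and Song (2001) and Muharremoglu and Tsitsiklis (2008) proved the optimality of echelon base-stock policies under Markovian demand.

Exact algorithms include those of Veinott and Wagner (1965) and Zheng and Federgruen (1991) for independent demands, and those of Song and Zipkin (1993) and Chen and Song (2001) for Markovian demands. They enumerate inventory levels and are at best pseudopolynomial. The balancing policies of Levi et al. (2007) and Levi and Shi (2013) allow very general demand processes and give constant-factor guarantees.

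The closest work is that of Halman et al. (2009). They proved that the finite horizon problem is #P-hard and gave a fully polynomial-time approximation scheme (FPTAS) for convex costs. Halman, Orlin, and Simchi-Levi (2012), Halman et al. (2014), and Halman and Nannicini (2018) extended the approach to other costs and dynamic programs. These schemes proceed backward one period at a time. With discount factor $\alpha$, truncating an infinite horizon requires on the order of $1/(1-\alpha)$ periods. The error bounds of Liu, Geng, and Zhao (2023) for models with setup costs also concern finite horizons.

To our knowledge, no polynomial-time approximation scheme has been published for the infinite horizon problem with fixed costs and binary data. Having only one integer state variable does not by itself ensure one. Brázdil et al. (2012) showed that the optimal expected termination time of a one-counter decision process cannot be approximated in polynomial time unless P = NP.

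Several of our tools have known origins.

- Geometric rounding of monotone functions comes from Halman et al.
- Repeated squaring is used in the logarithmic reduction of Latouche and Ramaswami (1993). Peng and Spielman (2014) alternate it with sparsification.
- Chen and Song process demand states in the order of their critical numbers.
- Muharremoglu and Tsitsiklis treat each unit of stock as a separate control problem.
- Proposition 4.2 is a version of a reorder point bound of Song and Zipkin.
- Section 6.2 uses the induced penalties of Clark and Scarf in the accounting form of Chen and Zheng (1994).

The main new steps are the horizon-independent error estimates behind Propositions 3.2 and 3.3, the restart inequality of Proposition 5.1, and the choice of restart probabilities in Theorem 5.1.

## 2. FORMULATION OF THE PROBLEM

We use the following notation:

- $I=\{1,\dots,L\}$ = the set of demand states;
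- $i_t$ = the demand state in period $t$, a Markov chain with transition probabilities $p_{ij}$;
- $\xi_t\in\{0,\dots,R\}$ = the demand in period $t$;
- $\xi[t,t')=\xi_t+\dots+\xi_{t'-1}$;
- $x_t,\ y_t$ = the integer surplus before and after ordering, with $y_t\ge x_t$ and $x_{t+1}=y_t-\xi_t$;
- $K_i\ge0$ = the fixed ordering cost in state $i$;
- $g_i(y)\ge0$ = the expected one-period surplus cost in state $i$;
- $g_i'(u)=g_i(u+1)-g_i(u)$;
- $\alpha\in(0,1)$ = the discount factor.

The state $i_t$ is observed before ordering. Given the past, the law of $(\xi_t,i_{t+1})$ depends only on $i_t$. We assume, for some $\sigma>0$ and all $i$, that

$$g_i \text{ is convex, affine on } (-\infty,-R] \text{ with slope}\le-\sigma, \text{ and affine on } [R,\infty) \text{ with slope}\ge\sigma, \tag{2.1}$$

$$K_i\ge\alpha\sum_jp_{ij}K_j. \tag{2.2}$$

Condition (2.2) is the discounted form of condition (4.1) of Sethi and Cheng. It holds for a constant fixed cost. The chain may be reducible or periodic, so cyclic demand is included.

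Write $\langle Z\rangle=E\sum_{t\ge0}\alpha^tZ_t$. Inside these brackets, functions are evaluated in the current demand state. The cost of a nonanticipative policy $\pi$ and the value function are

$$J(\pi;i,x)=\langle K\,1\{y>x\}+g(y)\rangle,\qquad v_i(x)=\inf_\pi J(\pi;i,x).$$

Define

$$(MX)_i(y)=\alpha E[X_{i_1}(y-\xi_0)\mid i_0=i].$$

Vectors are regarded as functions constant in $y$, so that (2.2) reads $MK\le K$.

Costs are nonnegative, and only finitely many decisions have cost below any given bound. Standard results (Bertsekas and Shreve 1978, Chapter 9) therefore show that value iteration from zero converges to $v$, that

$$v_i(x)=\min_{y\ge x}\{K_i1\{y>x\}+g_i(y)+(Mv)_i(y)\},$$

and that a stationary policy $\pi^*$ attaining this minimum is optimal.

The input consists of $L,R,\sigma,\alpha$, the $K_i$, and subroutines that return the rational numbers

$$g_i(y)\quad\text{and}\quad \ell_{ij}(y)=E[(y-\xi_0)^+1\{i_1=j\}\mid i_0=i],\qquad |y|\le R+1.$$

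Differences of $\ell_{ij}$ give the joint distribution function of the demand and the next state. Lists of demand values and histograms with wide bins are examples of such input. Let $n$ bound $L$, the binary length of all these numbers, and the time of a subroutine call.

Throughout, *polynomial* means bounded by a fixed polynomial in $n$, the reciprocals of the relative tolerances $\varepsilon,\delta$, and the logarithms of the reciprocals of the absolute tolerances $\omega,\eta$. All tolerances lie in $(0,1)$ and may be taken to be powers of $1/2$.

**Remark 2.1.** Suppose there is a unit purchase cost $c$, with holding and backlog rates $h>0$ and $p>(1-\alpha)c$. Valuing the initial surplus at $c$ per unit, the usual rearrangement gives

$$g_i(y)=(h+(1-\alpha)c)E(y-\xi)^++(p-(1-\alpha)c)E(\xi-y)^++cE\xi,$$

where the expectations are conditional on state $i$. This function satisfies (2.1).

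**Remark 2.2.** The value cannot be approximated in time polynomial in $n$, $\log(1/\varepsilon)$, and $\log(1/\omega)$, unless #P problems can be solved in polynomial time. Let the chain pass through states $1,\dots,l$, with demand $0$ or $w_k$ equally likely in state $k$. It then visits state $l+1$ and is absorbed, with no further demand. Take $K=1$, $\alpha=1/2$, and $g_i(y)=\sigma|y|$, adding $2(-y)^+$ in state $l+1$. For $x\ge0$,

$$v_1(x)=2^{-l}\Pr\{\xi[0,l)>x\}+O\Big(\sigma\big(x+\sum_k w_k\big)\Big).$$

With $\sigma$ exponentially small, this value counts the solutions of a knapsack inequality.

## 3. APPROXIMATION OF MONOTONE FUNCTIONS

**Definition 3.1.** A *profile* is a bounded nondecreasing function $F:\mathbb Z\to[0,\infty)$ that vanishes far enough to the left. Write $\bar F=F(\infty)-F$. A profile $\hat F$ is a *$(\delta,\eta)$-approximation* of $F$ if

$$0\le F-\hat F\le\delta\min\{F,\bar F\}+\eta. \tag{3.1}$$

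Accuracy relative to $F$ is used in Section 4, and accuracy relative to $\bar F$ in Section 5.

**Definition 3.2.** A function is *explicit* if it can be evaluated exactly in polynomial time. For a profile we also require a known interval, with endpoints of polynomial length, that contains all its jumps. A profile is *short* if it is given by a list of its jumps of polynomial total length. It is *approximable* if a short $(\delta,\eta)$-approximation can be computed in polynomial time for every $\delta$ and $\eta$.

Let $(F*G)(u)=\sum_d[F(d)-F(d-1)]G(u-d)$. This operation is symmetric on profiles.

A *kernel* is a matrix $A$ of profiles that vanish on the negative integers and satisfy $\sum_jA_{ij}(\infty)\le\alpha$. It acts by $(AX)_i=\sum_jA_{ij}*X_j$. A kernel describes a Markov chain $(i_t,u_t)$ in which $u_t$ never increases and the missing probability represents termination. The operator $M$ is a kernel with explicit entries. We write $\mathcal R(A)=\sum_{m\ge0}A^m$.

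**Proposition 3.1.** (i) *An explicit profile $F$ is approximable, with $O(\delta^{-1}\log(2+F(\infty)/\eta))$ jumps.*

(ii) *Let $\hat F,\hat G$ be $(\delta,\eta)$-approximations of $F,G$. Then $\hat F+\hat G$ is a $(\delta,2\eta)$-approximation of $F+G$, and $\hat F*\hat G$ is a $(3\delta,\,2\eta(F(\infty)+G(\infty)))$-approximation of $F*G$.*

(iii) *With $\hat F$ as in* (ii), *a $(\delta',\eta')$-approximation of $\hat F$ is a $(\delta+\delta'+\delta\delta',\,2\eta+\eta')$-approximation of $F$.*

**Proof.** For (i), round $F$ down to the nearest nonnegative number among $0$, $\eta(1+\delta)^k$, and $F(\infty)-\eta(1+\delta)^k$, $k\ge0$. Then round down to a multiple of $\eta$. The result is a $(\delta,2\eta)$-approximation, and its jumps are found by bisection.

The statement on sums is immediate. For the convolution $H=F*G$, put $H_1=\hat F*G$. Convolving (3.1) with the jumps of $G$ shows that $H_1$ is a $(\delta,\eta G(\infty))$-approximation of $H$. In the same way, $\hat F*\hat G$ is a $(\delta,\eta F(\infty))$-approximation of $H_1$. Thus (ii) follows from (iii).

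Finally, (iii) follows from $\min\{\hat F,\hat F(\infty)-\hat F\}\le\min\{F,\bar F\}+(F-\hat F)$. □

**Proposition 3.2.** *If the entries of a kernel $A$ and of a vector of profiles $f$ are explicit, then $\mathcal R(A)f$ is approximable.*

The proof is in the appendix. We now turn to the optimal stopping equation $Y=(r+AY)^+$. The next result solves it exactly for a perturbed reward $r-e$. The perturbation is bounded by a small multiple of the data plus terms that telescope along any trajectory.

**Proposition 3.3.** *Let $A$ be a kernel with explicit entries. Let $r_i$, $i\in I$, be explicit nondecreasing functions. Suppose they are nonpositive to the left, and constant to the right, of a known interval with endpoints of polynomial length. Put $\bar r=r(\infty)-r$.*

*In polynomial time one can compute thresholds $z_i\in\mathbb Z\cup\{\infty\}$ and short profiles $a_i$ with the following properties. There are approximable profiles $Y_i$, profiles $X_i\le LY_i$, and functions $0\le e\le AY$ such that*

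(i) *$Y=(r-e+AY)^+$ and $(r-e+AY)^-=(r+a)^-$, and $Y_i(u)>0$ exactly when $u\ge z_i$;*

(ii) $e\le\delta(Lr^++AX-X)+\eta$;

(iii) $e\le\delta(L(\bar r+e)+A\bar X-\bar X)+\eta$.

*Moreover, $Y,X,a,e$ vanish to the left of the first point at which some $r_i$ is positive.*

**Proof.** Begin with $Y=0$, $a=0$, and all states inactive. Repeat the following steps.

1. For each inactive $i$, find by bisection the first $u$ with $r_i(u)+a_i(u)>0$. Stop if no inactive state has such a point.
2. Activate a state $j$ whose point is smallest, and call that point $z_j$. Let $X^j$ be the current vector $Y$.
3. Let $A'$ be the restriction of $A$ to the active states. Let $f$ equal $(r_j+a_j)^+$ in component $j$ and zero elsewhere. Add $V=\mathcal R(A')f$, extended by zero, to $Y$.
4. For each inactive $i$, add to $a_i$ a short $(\delta,\eta/L)$-approximation of $(AV)_i$.

The vector $Y$ is never tabulated. It is represented by the pairs $(A',f)$, and Step 4 uses Propositions 3.1 and 3.2. For a state $i$ that is never activated, set $z_i=\infty$ and let $X^i$ be the final $Y$. Define

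$$e_i=(AX^i)_i-a_i,\qquad X=\sum_iX^i.$$

Then $0\le e\le AY$, $X\le LY$, and

$$e_i\le\delta\min\{(AX^i)_i,\ (A\bar X^i)_i\}+\eta. \tag{3.2}$$

The increments $V$ and $AV$ vanish to the left of $z_j$. Hence the thresholds are produced in nondecreasing order, and the last assertion of the proposition holds.

On the active states, $V-AV=f$. Therefore, at any time after $j$ has been processed, the current $Y$ satisfies

$$Y_j-(AY)_j=(r_j+a_j)^+-(AX^j)_j=\max\{r_j,-a_j\}-e_j. \tag{3.3}$$

For $u\ge z_j$, the right side is $r_j-e_j$, and $Y_j\ge(r_j+a_j)^+>0$. For $u<z_j$, the increments made at or after the activation of $j$ vanish. There $Y_j=0$ and $r_j-e_j+(AY)_j=r_j+a_j\le0$. These last relations hold everywhere for a state that is never activated. This proves (i).

Now fix $i$. We claim that, in every component $j$,

$$X^i_j-(AX^i)_j\le r_j^+-1\{j=i\}(AX^i)_i,$$

$$\bar X^i_j-(A\bar X^i)_j\le\bar r_j+e_j-1\{j=i\}(A\bar X^i)_i.$$

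If $j$ had been processed when $X^i$ was recorded, then $j\ne i$ and both inequalities follow from (3.3). Indeed, the right side of (3.3) lies between $r_j-e_j$ and $r_j^+$, and its limit at infinity is at most $r_j(\infty)$. Otherwise $X^i_j=\bar X^i_j=0$, and both inequalities are clear. Summing over $i$ and using (3.2) gives (ii) and (iii).

There are at most $L$ rounds. In each of them $Y-AY\le r^+$, so $Y\le\max r^+/(1-\alpha)$. By the construction in the appendix, each round extends the interval containing the jumps by at most a fixed amount of polynomial binary length. Thus one polynomial bounds the work in every round. □

## 4. SEPARATION OF THE BASE-STOCK COST

Apply Proposition 3.3 with $A=M$ and $r=g'$. Under (2.1), the thresholds satisfy $-R\le z_i\le R$. They play the role of base-stock levels for the model without fixed costs. Define $b=(g'+a)^-$ and

$$C_i(y)=\sum_{u<y}Y_i(u),\qquad B_i(y)=\sum_{u\ge y}b_i(u),\qquad \mathcal E_i(y)=\sum_{u<y}e_i(u).$$

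The function $C_i$ is convex, nondecreasing, and zero for $y\le z_i$. The function $B_i$ is convex, nonincreasing, and zero for $y\ge z_i$. It is explicit, because

$$B_i(y)=g_i(y)-g_i(z_i)-\sum_{y\le u<z_i}a_i(u)\quad\text{for } y\le z_i.$$

Since $Y\ge g'$, and $b=-g'$ to the left of $-R$,

$$C_i(y)\ge\sigma(y-R),\qquad B_i(y)\ge\sigma(-R-y). \tag{4.1}$$

Also put $g_i^\uparrow(y)=\sum_{u<y}g_i'(u)^+$, so that $g^\uparrow\le g$.

**Proposition 4.1.** *There are constants $\kappa_i\ge0$ such that every policy with $\langle|y|\rangle<\infty$ satisfies*

$$\langle g(y)\rangle=\langle\kappa\rangle+C_{i_0}(x_0)+\langle C(y)-C(x)+B(y)\rangle+\langle\mathcal E(y)\rangle, \tag{4.2}$$

$$0\le\langle\mathcal E(y)\rangle\le\delta L\langle g^\uparrow(y)\rangle+\eta\langle(y+R)^+\rangle. \tag{4.3}$$

*This remains true if the right-hand slopes in* (2.1) *are allowed to be zero, in which case $z_i$ may be infinite.*

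**Proof.** By Proposition 3.3(i), the function $g-\mathcal E+MC-C-B$ has zero increments in $y$. Call its value $\kappa_i$. Evaluating it at a point where $C_i=B_i=0$, and using $\mathcal E\le MC$, gives $\kappa_i\ge0$. Equation (4.2) follows from $\langle MC(y)\rangle=\langle C(x)\rangle-C_{i_0}(x_0)$.

Let $\mathcal X(y)=\sum_{u<y}X(u)$. Summing Proposition 3.3(ii) over $-R\le u<y$ gives

$$\mathcal E(y)\le\delta\,[Lg^\uparrow(y)+M\mathcal X(y)-\mathcal X(y)]+\eta(y+R)^+.$$

Since $\mathcal X$ is nonnegative and nondecreasing, $\langle M\mathcal X(y)\rangle\le\langle\mathcal X(x)\rangle\le\langle\mathcal X(y)\rangle$. This proves (4.3). □

For a given initial state, put $\Phi=\langle\kappa\rangle+C_{i_0}(x_0)\ge0$. This quantity does not depend on the policy. Define the *excess cost*

$$Q(\pi)=\langle K1\{y>x\}+C(y)-C(x)+B(y)\rangle.$$

Under (2.1), $(y+R)^+\le2R+g_i(y)/\sigma$. We can therefore fix $\delta$ and $\eta$ so that every policy of finite cost satisfies, from every initial state,

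$$(1-\varepsilon)J(\pi)-\omega\le\Phi+Q(\pi)\le J(\pi). \tag{4.4}$$

**Proposition 4.2.** *If $\pi^*$ orders at $(i,x)$, then $C_i(x)=0$.*

**Proof.** Let $Z$ be the bounded solution of $Z=(g'+MZ)^+$. It is nondecreasing. Since $e\ge0$, we have $Y\le Z$. It thus suffices to show that $\pi^*$ does not order where $Z_i(x)>0$.

Let $v^m$ and $Z^m$ be the successive approximations of $v$ and $Z$, started from zero. We show by induction that

$$v_i^m(x)+(y-x)Z_i^m(x)\le K_i+v_i^m(y)\quad\text{for }x<y. \tag{4.5}$$

This is clear for $m=0$. If it holds for $m$, then convexity of $g$ and (2.2) give, for $G^m=g+Mv^m$,

$$G_i^m(x)+(y-x)(g'+MZ^m)_i(x)\le K_i+G_i^m(y). \tag{4.6}$$

If $Z_i^{m+1}(x)=0$, then (4.5) holds for $m+1$, because every level available from $y$ is available from $x$ at cost $K_i$. If $Z_i^{m+1}(x)>0$, then also $Z_i^{m+1}(y)>0$. By (4.6), no order is placed at either point, so $v^{m+1}=G^m$ at both. Then (4.6) is exactly (4.5) for $m+1$.

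Letting $m\to\infty$ in (4.6) shows that ordering is strictly worse than not ordering wherever $Z_i(x)>0$. □

## 5. COMPUTATION OF NEAR-OPTIMAL (s, S) POLICIES

We may assume $K_i\ge(1-\alpha)\omega$. Adding this amount to every fixed cost preserves (2.2) and raises $v$ by at most $\omega$. Set

$$m=L/\varepsilon,\qquad\Lambda=2+2L(m+2),\qquad\Gamma=\Lambda L(1+2/\varepsilon).$$

Consider an auxiliary system driven by the same demands and demand states. At level $w$ in state $i$, it may continue and pay $B_i(w)$. It may instead *restart* at any level $y\ge z_i$ and pay $K_i+C_i(y)$. In addition, each period $t\ge1$ is *marked* with probability $\theta_{i_t}$, by independent randomization. In a marked period the system must restart.

Let $M_\theta$ be the kernel with entries $M_{ij}(1-\theta_j)$. For a vector $W\ge0$, let $V^W$ be the bounded solution of

$$V^W=\min\{W,\ B+M_\theta V^W\},$$

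and define

$$(TW)_i=K_i+\min_{y\ge z_i}\,[C_i(y)+(M_\theta V^W)_i(y)].$$

The map $T$ is monotone. Taking $y=z_i$ shows that $TW\le K+M_\theta W$. Finally, let

$$\mu_{ij}=\sum_{t\ge1}\alpha^t\Pr\{i_t=j\mid i_0=i\},$$

which can be computed by one matrix inversion.

The next proposition bounds the damage done by the marks. A mark may destroy stock worth far more than one fixed cost. We replace that stock in small installments, and charge most of the installments to the holding cost that $\pi^*$ pays on the same stock.

**Proposition 5.1.** *For every $\theta\in[0,1]^L$, every $W$ with $0\le W\le TW$, and every initial state $(i,x)$,*

$$V_i^W(x)+\sum_j\mu_{ij}\theta_jW_j\ \le\ Q(\pi^*)+2\varepsilon v_i(x)+\Lambda\sum_j\mu_{ij}\theta_jK_j. \tag{5.1}$$

**Proof.** Let $w_t$ be the auxiliary level before the decision in period $t$, with $w_0=x$. Put $\Psi_t=W_{i_t}$ if $t$ is marked, and $\Psi_t=V^W_{i_t}(w_t)$ otherwise. Since $V^W\le W\le TW$, every permitted decision satisfies

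$$\text{cost}_t+\alpha E_t\Psi_{t+1}\ge\Psi_t+(M(\theta W))_{i_t}.$$

Summing with discounting shows that the left side of (5.1) is a lower bound on the cost of every auxiliary strategy. We construct a strategy whose cost is at most the right side.

Let $y_t^*$ be the levels chosen by $\pi^*$. Let $\beta_j\ge z_j$ be the largest integer with $C_j(\beta_j)\le K_j$, and put $q_j=\beta_j-z_j+1$. In state $j=i_t$, act as follows.

(a) If $\pi^*$ orders, restart at $\max\{y_t^*,z_j\}$.

(b) Otherwise, if $t$ is marked or $w_t<\min\{y_t^*,z_j\}$, restart at $\beta_j$.

(c) Otherwise continue.

In case (a), the cost is at most that period's contribution to $Q(\pi^*)$, by Proposition 4.2. The same is true in case (c), since $B_j(w_t)\le B_j(y_t^*)$. A restart of type (b) costs at most $2K_j$. It remains to bound the fixed costs of these restarts.

Call an unmarked restart of type (b) a *refill*. An *episode* begins with a marked restart of type (b), and ends just before the next mark or the next order of $\pi^*$. Outside episodes the auxiliary level is at least that of $\pi^*$, so all refills occur within episodes. A refill always raises the auxiliary level.

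If $t_1<t_2$ are refills in the same state $j$ and the same episode, then

$$\beta_j-\xi[t_1,t_2)\le w_{t_2}<\min\{z_j,\ y^*_{t_1}-\xi[t_1,t_2)\}.$$

Consequently,

$$\xi[t_1,t_2)\ge q_j\quad\text{and}\quad y_{t_1}^*>\beta_j. \tag{5.2}$$

Call a refill in state $j$ *exceptional* if it is the first refill in that state in its episode, or if $y_t^*<\beta_j+mq_j$. Call it *regular* otherwise.

*Exceptional refills.* By (5.2), $y^*$ falls by at least $q_j$ between successive refills in state $j$ within an episode. It also exceeds $\beta_j$ at all but the last of them. An episode therefore contains at most $m+2$ exceptional refills in each state.

By (2.2), $\alpha^tK_{i_t}$ is a nonnegative supermartingale. Apply optional stopping to the first, second, and subsequent exceptional refills after a given mark. Each has expected discounted fixed cost at most the discounted fixed cost at the mark. Hence the marked restarts of type (b) and the exceptional refills together cost at most

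$$2(1+L(m+2))\sum_j\mu_{ij}\theta_jK_j=\Lambda\sum_j\mu_{ij}\theta_jK_j.$$

*Regular refills.* Consider a regular refill at time $t$ in state $j$. For $t'\ge t$, put $u_{t'}=\beta_j-\xi[t,t')$. Let $\tau(t)$ be the first $t'>t$ with $u_{t'}<z_{i_{t'}}$. We have $Y\le(g')^++MY$, and $Y$ vanishes below the thresholds. Therefore

$$K_j<C_j(\beta_j+1)\le q_jY_j(\beta_j)\le q_jE_t\sum_{t\le t'<\tau(t)}\alpha^{t'-t}g'_{i_{t'}}(u_{t'})^+.$$

Regularity gives $y_{t'}^*\ge u_{t'}+mq_j$ for all $t'\ge t$. Since $g$ is convex and nonnegative, $g(y^*_{t'})\ge mq_j\,g'(u_{t'})^+$. Thus

$$mK_j\le E_t\sum_{t\le t'<\tau(t)}\alpha^{t'-t}g_{i_{t'}}(y_{t'}^*). \tag{5.3}$$

For a fixed state $j$, the intervals $[t,\tau(t))$ are disjoint. To see this, let $t_1<t_2$ be regular refills in state $j$, possibly in different episodes. The last refill in state $j$ before $t_2$ lies in the episode of $t_2$, and it occurs no earlier than $t_1$. By (5.2), $\xi[t_1,t_2)\ge q_j$, so $\tau(t_1)\le t_2$.

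Summing (5.3) over all regular refills shows that their expected discounted cost is at most $2(L/m)v_i(x)=2\varepsilon v_i(x)$. □

We next show that $T$ can be evaluated accurately enough.

**Proposition 5.2.** *Let $\theta$ and $W$ be rational vectors of polynomial length with $0\le W\le TW\le(\Gamma+1)K$. In polynomial time one can compute numbers $W_i'$, thresholds $s_i\in\mathbb Z\cup\{\infty\}$, and integers $S_i\in[z_i,\ R+\Gamma K_i/\sigma]$ with the following properties. For some nonincreasing functions $\hat V_i$ with $0\le\hat V\le W$,*

(i) $\hat V\le(1+\varepsilon)V^W+\omega$;

(ii) *$\hat V_i(x)=W_i$ for $x<s_i$, and $\hat V_i(x)\ge B_i(x)+(M_\theta\hat V)_i(x)$ for $x\ge s_i$;*

(iii) $K_i+C_i(S_i)+(M_\theta\hat V)_i(S_i)\le W_i'\le(TW)_i+\varepsilon K_i/2$.

**Proof.** Apply Proposition 3.3 with $A=M_\theta$, $r=W-M_\theta W-B$, and new tolerances $\delta\le1/(2L)$ and $\eta$. Denote the thresholds by $s_i$ and the functions by $Y^\circ,X^\circ,e^\circ$. Then $\hat V=W-Y^\circ$ is bounded and nonincreasing, and

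$$\hat V=\min\{W,\ B+e^\circ+M_\theta\hat V\}.$$

This gives (ii) and $\hat V\ge V^W\ge0$. In particular, $Y^\circ\le W$ and $\bar X^\circ\le LW$.

Since $\bar r=B$, Proposition 3.3(iii) yields

$$e^\circ\le\frac{\delta}{1-\delta L}\,(LB+M_\theta\bar X^\circ-\bar X^\circ)+2\eta.$$

Run the terminating chain with kernel $M_\theta$ until the first time $\tau$ at which $V^W=W$. Then $V^W=E[\sum_{t<\tau}B+W_{i_\tau}]$, where all terms after termination are zero. Using the same stopping rule for $\hat V$, and telescoping the terms in $\bar X^\circ$, we obtain

$$\hat V\le V^W+E\sum_{t<\tau}e^\circ\le(1+2\delta L)V^W+\frac{2\eta}{1-\alpha}. \tag{5.4}$$

This gives (i) for small enough tolerances.

By (4.1), the minimum defining $(TW)_i$ is attained in $[z_i,\ R+\Gamma K_i/\sigma]$. We form two upper estimates on this interval.

First, take a short $(\delta,\eta)$-approximation $\hat Y_i$ of the profile $Y_i$ of Section 4, and set

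$$\tilde C_i(y)=\sum_{z_i\le u<y}\frac{\hat Y_i(u)+\eta}{1-\delta}.$$

This function is explicit and nondecreasing, and $C_i\le\tilde C_i\le(1+2\delta)C_i+2\eta(y-z_i)$.

Second, subtract a short $(\delta,\eta)$-approximation of $M_\theta Y^\circ$ from $M_\theta W$. Because $\bar Y^\circ\le\hat V$, the resulting step function $\tilde V$ satisfies

$$M_\theta\hat V\le\tilde V\le(1+\delta)M_\theta\hat V+\eta.$$

Let $S_i$ minimize $K_i+\tilde C_i+\tilde V_i$ on the interval, and let $W_i'$ be the minimum. Only $z_i$ and the jump points of $\tilde V_i$ need to be examined. The first inequality in (iii) is immediate.

For the second, evaluate the estimates at a minimizer for $(TW)_i$ and use (5.4). The error is $O(\delta L\Gamma K_i)$ plus $\eta$ times a factor of polynomial binary length. Since $K_i\ge(1-\alpha)\omega$, this is at most $\varepsilon K_i/2$ for polynomial $1/\delta$ and $\log(1/\eta)$. □

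We can now prove the main result.

**Theorem 5.1.** *Assume* (2.1) *and* (2.2). *A deterministic algorithm, running in time polynomial in $n$, $1/\varepsilon$, and $\log(1/\omega)$, computes integers $s_i\le S_i$, $i\in I$, with the following property. The policy $\hat\pi$ that orders up to $S_i$ when $x<s_i$ satisfies*

$$J(\hat\pi;i,x)\le(1+\varepsilon)v_i(x)+\omega\quad\text{for all }i\in I,\ x\in\mathbb Z.$$

*Moreover,*

$$|s_i|,\ |S_i|\le R+O(L^3\varepsilon^{-2})(K_i+1)/\sigma. \tag{5.5}$$

**Proof.** Start with $\lambda_i=\omega/(\Lambda L)$ for all $i$, and proceed as follows.

1. Set $W=0$ and $\theta_j=\min\{1,\ \min_i\lambda_i/(\mu_{ij}K_j)\}$, omitting terms with $\mu_{ij}=0$.
2. Apply Proposition 5.2. If $W'\le W+\varepsilon K$, stop and return the pairs $(\min\{s_i,S_i\},\,S_i)$.
3. Otherwise choose $j$ with $W_j'>W_j+\varepsilon K_j$, and increase $W_j$ by $\varepsilon K_j/2$.
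4. If $\sum_j\mu_{ij}\theta_jW_j>\Gamma\lambda_i$ for some $i$, double that $\lambda_i$ and go to Step 1. Otherwise go to Step 2.

*Running time.* Proposition 5.2(iii) and the monotonicity of $T$ show that Step 3 preserves $W\le TW$.

Whenever Step 2 is entered, $\sum_j\mu_{ij}\theta_jW_j\le\Gamma\lambda_i$ for all $i$. If $\theta_j<1$, then $\mu_{ij}\theta_j=\lambda_i/K_j$ for some $i$, so $W_j\le\Gamma K_j$. States with $\theta_j=1$ do not contribute to $M_\theta W$. Hence

$$W\le TW\le K+\Gamma MK\le(\Gamma+1)K.$$

Thus Proposition 5.2 applies, and it is called $O(L\Gamma/\varepsilon)$ times between doublings.

The choice of $\theta$ gives $\sum_j\mu_{ij}\theta_jK_j\le L\lambda_i$. Also $Q(\pi^*)\le v_i(x)$, by (4.4). Just before $\lambda_i$ is doubled, Proposition 5.1 therefore gives

$$\Gamma\lambda_i<2v_i(x)+\Lambda L\lambda_i\quad\text{for every }x,$$

that is, $\Lambda L\lambda_i<\varepsilon v_i(x)$. It follows that, throughout the algorithm,

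$$\Lambda L\lambda_i\le2\varepsilon v_i(x)+\omega\quad\text{for all }i,x. \tag{5.6}$$

The cost of never ordering bounds $v_i(0)$ by a number of polynomial length. So there are polynomially many doublings. The vectors $\theta$ and $W$ have polynomial length throughout, since $W_j$ is a polynomially bounded integer multiple of $\varepsilon K_j/2$.

*Performance.* Let $s_i$ and $\hat V$ come from the last call of Proposition 5.2, and let $y$ be the decision of $\hat\pi$ at $(i,x)$. We claim that

$$(1-\varepsilon)K_i1\{y>x\}+C_i(y)-C_i(x)+B_i(y)+(M_\theta\hat V)_i(y)\le\hat V_i(x). \tag{5.7}$$

There are three cases.

- If $x\ge s_i$, then (5.7) is part (ii) of that proposition.
- If $x<\min\{s_i,S_i\}$, then $y=S_i$ and $B_i(y)=0$. The left side is at most $W_i'-\varepsilon K_i\le W_i=\hat V_i(x)$.
- If $S_i\le x<s_i$, then $y=x$ and $B_i(x)=0$. The left side is at most $(M_\theta\hat V)_i(S_i)\le W_i'-K_i\le W_i=\hat V_i(x)$.

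Since $M\hat V\le M_\theta\hat V+M(\theta W)$, summing (5.7) gives

$$(1-\varepsilon)Q(\hat\pi)\le\hat V_i(x)+\sum_j\mu_{ij}\theta_jW_j\le(1+\varepsilon)\,[Q(\pi^*)+4\varepsilon v_i(x)+\omega]+\omega.$$

The second inequality uses Proposition 5.2(i), (5.1), and (5.6). Applying (4.4) to both policies, we find

$$(1-\varepsilon)^2J(\hat\pi;i,x)\le(1+\varepsilon)(1+4\varepsilon)v_i(x)+4\omega.$$

Dividing $\varepsilon$ and $\omega$ by suitable constants gives the stated guarantee.

Finally, a finite threshold $s_i$ satisfies $B_i(s_i)\le W_i\le(\Gamma+1)K_i$. Together with (4.1) and the range of $S_i$, this gives (5.5). □

**Remark 5.1.** The marks occur only in the computation and its analysis. The policy $\hat\pi$ is stationary and uses no randomization.

## 6. EXTENDED MODELS

### 6.1. Storage and Service Constraints

Sethi and Cheng express a storage limit and state-dependent service requirements as bounds $y_i^{\min}\le y\le y^{\max}$. We take these to be integers included in the input, with $y_i^{\min}\le y^{\max}$.

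**Corollary 6.1.** *Under* (2.1) *and* (2.2), *the running time and cost guarantee of Theorem* 5.1 *hold for the constrained problem, with a feasible policy, from every initial state with $x\le y^{\max}$.*

**Proof.** Let $\bar v$ be the largest feasible one-period cost divided by $1-\alpha$. Add to $g_i$ the penalty

$$(2\bar v+2)\,[(y_i^{\min}-y)^++(y-y^{\max})^+].$$

For $x\le y^{\max}$, the penalized value is at most the constrained value, which is at most $\bar v$. The policy of Theorem 5.1 therefore costs less than $2\bar v+2$ from every such state. Its decision in every such state must then be feasible. □

### 6.2. Serial Systems

Consider $N\ge2$ stages. Customers are served at stage 1, and stage $N$ orders from an outside supplier. Let $x^1\le\dots\le x^N$ be the echelon surplus levels. In each period we choose

$$x^k\le y^k\le x^{k+1}\quad(k<N),\qquad y^N\ge x^N.$$

The next levels are $y^k-\xi$.

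The echelon holding rates are $h_k\ge0$, with $h_N>0$. Put $H_k=h_k+\dots+h_N$, and let $p>0$ be the backlog rate. Besides the fixed cost $K_i1\{y^N>x^N\}$, a period costs

$$H_1(y^1-\xi)^++p(\xi-y^1)^++\sum_{k\ge2}H_k(y^k-y^{k-1})=\sum_kh_k(y^k-\xi)+(p+H_1)(\xi-y^1)^+. \tag{6.1}$$

Define $p_1=p+H_2$ and $p_k=\alpha p_{k-1}-h_k$. We assume

$$p_N>0. \tag{6.2}$$

This says that, apart from the fixed cost, it pays to order for a waiting customer. At $\alpha=1$ it reduces to $p>0$. It implies that all $p_k$ are positive and that $p\ge(1-\alpha)H_2$. The input length $n$ now also bounds $N$ and the lengths of the cost rates.

**Theorem 6.1.** *Assume* (2.2) *and* (6.2). *In time polynomial in $n$, $1/\varepsilon$, and $\log(1/\omega)$, one can compute a policy for the serial system whose discounted cost is at most $1+\varepsilon$ times the optimum, plus $\omega$, from every initial state. It uses state-dependent echelon base-stock levels at the stages $k<N$, and a state-dependent echelon (s, S) rule at stage $N$.*

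**Proof.** We define one-period costs $G^1,\dots,G^N$ recursively, beginning with

$$G_i^1(y)=h_1E(y-\xi)^++p_1E(\xi-y)^+.$$

Each $G^k$ will be explicit, nonnegative, and convex. Its slope will be $-p_k$ for $u<0$ and $h_k$ for $u\ge kR$.

Given $G^k$ with $k<N$, apply the construction of Section 4 to obtain $z^k,b^k,C^k,B^k,\mathcal E^k$. The function $b^k$ is explicit and nonincreasing. It equals $p_k$ for $u<0$ and vanishes for $u\ge kR$.

Round its values on $u\ge0$ down geometrically, as in Proposition 3.1, leaving it unchanged on $u<0$. This gives a nonnegative, nonincreasing step function $\hat b^k$ with $(1-\delta)b^k-\eta\le\hat b^k\le b^k$. Its length is bounded by one polynomial for all stages. Put $\hat B^k(y)=\sum_{u\ge y}\hat b^k(u)$. Then

$$0\le B^k(y)-\hat B^k(y)\le\delta B^k(y^+)+\eta NR. \tag{6.3}$$

Define

$$G^{k+1}(y)=h_{k+1}E(y-\xi)+M\hat B^k(y).$$

This function is convex, has the stated slopes, and can be evaluated from the $\ell_{ij}$. It is nonnegative, because $\hat B^k(x)\ge p_k(-x)^+$ and $\alpha p_k>h_{k+1}$. Moreover,

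$$(G^{k+1})'(u)\le h_{k+1}-\alpha p_k\Pr\{\xi>u\}\le h_{k+1}\Pr\{\xi\le u\}.$$

Hence, for every $k$,

$$(G^k)^\uparrow(y)\le h_kE(y-\xi)^+. \tag{6.4}$$

*Decomposition.* Consider any policy of finite cost $J$. Apply (4.2) at each stage $k<N$, and use

$$\langle M\hat B^k(y^{k+1})\rangle=\langle\hat B^k(x^{k+1})\rangle-\hat B^k_{i_0}(x_0^{k+1}).$$

From (6.1) we obtain

$$J=\Phi'+J^{\rm top}+\sum_{k<N}\big\langle C^k(y^k)-C^k(x^k)\big\rangle+\sum_{k<N}\big\langle\hat B^k(y^k)-\hat B^k(x^{k+1})\big\rangle+\Delta. \tag{6.5}$$

Here $\Phi'\ge0$ does not depend on the policy, and

$$J^{\rm top}=\langle K1\{y^N>x^N\}+G^N(y^N)\rangle,\qquad\Delta=\sum_{k<N}\langle(\mathcal E^k+B^k-\hat B^k)(y^k)\rangle\ge0.$$

Both sums in (6.5) are nonnegative. Both vanish under the base-stock rule

$$y^k=\max\{x^k,\ \min\{z_i^k,x^{k+1}\}\}. \tag{6.6}$$

*The error term.* The cost (6.1) is at least $h_k(y^k-\xi)^+$ for every $k$. Since $y^k\le y^N$, inequalities (4.3) and (6.4) give

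$$\langle\mathcal E^k(y^k)\rangle\le\delta LJ+\eta\Big(\frac{J}{h_N}+\frac{2NR}{1-\alpha}\Big). \tag{6.7}$$

To use (6.3), we show that

$$\langle B^k((y^k)^+)\rangle\le NJ. \tag{6.8}$$

We have $b^1(u)\le p_1\Pr\{\xi>u\}$ and $b^{k+1}\le Mb^k$. Consequently,

$$B^k_{i_t}((y_t^k)^+)\le(p+H_2)\,\alpha^{k-1}E_t\big(\xi[t,t+k)-(y_t^k)^+\big)^+. \tag{6.9}$$

Stock moves at most one stage per period. The positive part in (6.9) is therefore at most the backlog at the end of period $t+k-1$. So the terms with coefficient $p$ have discounted sum at most $J$.

For the terms with coefficient $H_2$, match items to customers on a first-come, first-served basis. Let $\nu_t$ be the number of units demanded in period $t$ that are not covered by the stock at stage 1 after the shipments of period 0. The positive part in (6.9) is at most $\nu_t+\dots+\nu_{t+k-1}$.

Each unit counted in $\nu_t$ causes a discounted cost of at least $\alpha^tH_2$. Indeed, its item must spend the end of some period $t'$ at stage 2, where we put $t'=\infty$ if the unit is never served. If $t'\le t$, the holding cost suffices. If $t'>t$, the backlog and holding costs together are at least

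$$p\,\frac{\alpha^t-\alpha^{t'}}{1-\alpha}+\alpha^{t'}H_2\ge\alpha^tH_2.$$

Thus $H_2\langle\nu\rangle\le J$, and the terms with coefficient $H_2$ have discounted sum at most $kJ$. As $k+1\le N$, this proves (6.8).

By (6.3), (6.7), and (6.8), we can choose $\delta$ and $\eta$ so that $\Delta\le\varepsilon J+\omega$ for every policy of finite cost.

*The policy.* Let $v^{\rm top}$ be the value of the single-location problem with surplus cost $G^N$. By (6.5), the optimal serial cost is at least $\Phi'+v^{\rm top}$.

The function $G^N$ satisfies (2.1), with range $NR$ and $\sigma=\min\{p_N,h_N\}$. Use Theorem 5.1 at stage $N$ and (6.6) at the other stages. By (6.5), the resulting cost satisfies

$$(1-\varepsilon)J\le\Phi'+(1+\varepsilon)v^{\rm top}+2\omega.$$

Rescaling the tolerances completes the proof. □

**Remark 6.1.** If $h_k=0$, then $(G^k)'\le0$ and $z_i^k=\infty$ for all $i$. The policy then forwards all stock from stage $k+1$ to stage $k$ at once. Such stages can represent transportation lead times, with goods in transit charged at the holding rate of their destination. The running time is then polynomial in the total lead time.

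## 7. THE AVERAGE COST PROBLEM

The average cost of a policy is the upper limit of its expected undiscounted cost per period. Let $\rho^*$ be its infimum over all policies and initial states.

**Theorem 7.1.** *Suppose that the demand chain is irreducible, that demand is positive with positive probability in some state, and that $K_i=K>0$. Consider either the single location under* (2.1), *or the serial system of Section* 6.2 *with $p>0$ and $h_N>0$. In time polynomial in $n$ and $1/\varepsilon$, one can compute a policy whose average cost is at most $(1+\varepsilon)\rho^*$ from every initial state. It has the form given in Theorem* 5.1 *or Theorem* 6.1, *respectively.*

**Proof.** We treat both models together, with $N=1$ for the single location. Call a quantity *moderate* if it has a computable upper bound of polynomial length that does not depend on $\alpha$ or $\omega$.

From any demand state, a visit to a prescribed state occurs within $L$ periods with probability at least $2^{-O(nL)}$. The same holds for a positive demand. Hence the time needed to accumulate a moderate amount of demand and then reach a prescribed state has moderate first and second moments.

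First, $1/\rho^*$ is moderate. There is a moderate $R_0$ such that the expected one-period cost is at least 1 whenever $|y^N|>R_0$. There is also a moderate $t_0$ such that, from any demand state, the demand over $t_0$ periods exceeds $2R_0$ with probability at least $1/2$. Every block of $t_0+1$ periods thus costs at least $\min\{K,1\}/2$ in expectation.

The policy with all order-up-to levels equal to zero has moderate average cost. We may therefore fix a moderate $\bar\rho>\rho^*$.

Let $\hat\pi$ be the policy computed for a discount factor $\alpha$ to be chosen below, and let $v$ be the corresponding value function. In the serial case, take $\alpha$ close enough to one that $p_N\ge p/2$. By (5.5), the levels $s_i,S_i$ are moderate, and the base-stock levels in (6.6) are nonnegative. So $\hat\pi$ eventually keeps the surplus vector in a box $\mathcal B$ of moderate size, centered at zero.

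From any initial state, $\hat\pi$ visits only finitely many states. On each recurrent class, its average cost is $1-\alpha$ times the stationary mean of its discounted cost. Its average cost is therefore at most

$$(1+\varepsilon)(1-\alpha)\max_{I\times\mathcal B}v+\omega. \tag{7.1}$$

Enlarge $\mathcal B$ so that the expected one-period cost is at least $\bar\rho$ whenever $y\notin\mathcal B$. Let $v_{\mathcal B}=\min_{I\times\mathcal B}v$. Following any policy until $y_t$ first enters $\mathcal B$ shows that

$$\inf v\ge\min\{\bar\rho/(1-\alpha),\ v_{\mathcal B}\}.$$

If $c_t$ are the expected one-period costs of any policy, then $\sum_k\alpha^kc_{t+k}\ge\inf v$ for every $t$. Averaging over $t$ gives $\rho^*\ge(1-\alpha)\inf v$. Since $\bar\rho>\rho^*$, we conclude that

$$(1-\alpha)v_{\mathcal B}\le\rho^*. \tag{7.2}$$

It remains to show that $v$ varies by a moderate amount on $I\times\mathcal B$. Take two states $(i,x)$ and $(j,\tilde x)$ in this set. From $(i,x)$, do nothing until all echelon levels are at most those of $\tilde x$ and the demand state is $j$. This has moderate expected cost and leaves a deficit of moderate expected size.

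Then imitate the optimal decisions $\tilde y$ from $(j,\tilde x)$, by setting $y^N=\tilde y^N$ and $y^k=\min\{\tilde y^k,x^{k+1}\}$ for $k<N$. The largest deficit never increases, and the two systems coincide after $N$ periods. At most one extra fixed cost is paid, and the surplus cost has a moderate Lipschitz constant. Hence $\max_{I\times\mathcal B}v\le v_{\mathcal B}+D$ for a moderate $D$.

By (7.1) and (7.2), the average cost of $\hat\pi$ is at most $(1+\varepsilon)(\rho^*+(1-\alpha)D)+\omega$. Since $D$ and $1/\rho^*$ are moderate, we can choose $\alpha$ and $\omega$ of polynomial length with $(1-\alpha)D\le\varepsilon\rho^*$ and $\omega\le\varepsilon\rho^*$. Rescaling $\varepsilon$ gives the result. □

## 8. CONCLUDING REMARKS

The structural theory of Markovian demand models shows that an optimal policy has a short description. Under the assumptions stated above, a near-optimal policy of the same form can also be found in polynomial time. This holds for discounted and average costs, for one location and for serial systems, and without any assumption on the speed of mixing.

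We have not tried to minimize the degree of the polynomial, and we make no claim about numerical performance. The analysis does not cover lost sales, no-ordering periods, fixed costs that violate (2.2), or fixed costs at the lower stages of a serial system. Condition (2.2) is used to locate the reorder points, to bound the cost of a restart, and to bound the number of iterations. We do not know whether it can be removed.

## APPENDIX

### PROOF OF PROPOSITION 3.2

We first show that rounding a kernel has a small relative effect on $\mathcal R(A)f$, however many steps the chain takes.

**Lemma A.1.** *Let each $\hat A_{ij}$ be a $(\delta,\eta)$-approximation of $A_{ij}$, and let $f$ be a vector of profiles. Put $Y=\mathcal R(A)f$ and $\hat Y=\mathcal R(\hat A)f$, and suppose that $Y\le\gamma$ with $\gamma>0$. Let*

$$q=L\ln(3+1/\eta),\qquad\zeta=\frac{2L\eta\gamma}{1-\alpha}.$$

*If $4\delta q\le1$, then each $\hat Y_i$ is a $(4\delta q,\,2\zeta)$-approximation of $Y_i$.*

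**Proof.** Put $\phi=(A-\hat A)Y\ge0$. Then $Y-\hat Y=\mathcal R(\hat A)\phi$. From (3.1) and $\delta\le1/2$,

$$A_{ij}(d)-\hat A_{ij}(d)\le2\delta\min\{\hat A_{ij}(d),\ \hat A_{ij}(\infty)-\hat A_{ij}(d)\}+2\eta.$$

Multiply by $Y_j(u-d)-Y_j(u-d-1)$, and sum over $d\ge0$ and $j$. This gives

$$\phi_i\le2\delta\sum_j\min\{P_{ij},D_{ij}\}+(1-\alpha)\zeta. \tag{A.1}$$

Here, for the terminating chain with kernel $\hat A$ started at $(i,u)$,

$$P_{ij}(u)=E[1\{i_1=j\}Y_j(u_1)],\qquad D_{ij}(u)=E[1\{i_1=j\}(Y_j(u)-Y_j(u_1))].$$

The constant term in (A.1) contributes at most $\zeta$ to $Y-\hat Y$.

*The bound relative to $Y$.* Fix $j$, and let $\tau$ be the first $t\ge1$ with $i_t=j$. In (A.1), use $P$ at times before $\tau$ and $D$ from $\tau$ onward.

The terms $P$ have expected sum $E[Y_j(u_\tau);\tau<\infty]$. The terms $D$ have at most the same expected sum, because $Y_j(u_t)$ is nonnegative and nonincreasing in $t$. Since $\hat AY\le AY\le Y$, optional stopping bounds this expectation by $Y_i(u)$. Summing over $j$,

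$$Y-\hat Y\le4\delta LY+\zeta. \tag{A.2}$$

*The bound relative to $\bar Y$.* Let $G_j=\bar Y_j+\zeta$ and

$$D_i(u)=\sum_jD_{ij}(u)=E[G_{i_1}(u_1)-G_{i_1}(u)].$$

From $A\bar Y\le\bar Y$ and (A.1),

$$\hat AG\le A\bar Y+\alpha\zeta+\phi\le G+2\delta D.$$

Define

$$\psi(u)=\sum_j\ln\frac{\gamma+\zeta}{G_j(u)}.$$

Each summand is nonnegative and nondecreasing, and $\psi\le q$. Thus $\psi(u_1)\le\psi(u)-\ln[G_{i_1}(u_1)/G_{i_1}(u)]$. Using $s\ln s\ge s-1$, we obtain

$$\hat A(G\psi)\le\psi\,\hat AG-D\le G\psi-(1-2\delta q)D\le G\psi-D/2.$$

Hence $\mathcal R(\hat A)D\le2qG$, and (A.1) gives

$$Y-\hat Y\le4\delta q(\bar Y+\zeta)+\zeta\le4\delta q\bar Y+2\zeta.$$

Together with (A.2) and $L\le q$, this proves the lemma. □

We now prove the proposition. Let $(\delta,\eta)$ be the required tolerances, and put $\gamma=1+\max_if_i(\infty)/(1-\alpha)$. Choose a polynomially bounded $l$ with $\alpha^{2^l}\gamma\le\eta/2$.

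Use Proposition 3.1(i) with finer tolerances $(\delta_0,\eta_0)$. Let $A_0$ and $f_0$ be short approximations of $A$ and $f$. Given $A_k$ and $f_k$, compute $A_k^2$ and $f_k+A_kf_k$ exactly. Let $A_{k+1}$ and $f_{k+1}$ be short approximations of these.

Every rounding restores the same polynomial bound on the number of jumps and on the length of the values. The jumps of $A_k$ lie in $[0,2^kR]$. Those of $f_k$ lie within $2^kR$ of the interval containing the jumps of $f$. The whole computation is therefore polynomial in $n$, $1/\delta_0$, and $\log(1/\eta_0)$.

Put $Y^k=\mathcal R(A_k)f_k\le\gamma$. Grouping the even and odd powers gives

$$Y^k=\mathcal R(A_k^2)(f_k+A_kf_k).$$

By Lemma A.1 and Proposition 3.1, each member of the sequence $\mathcal R(A)f,\ Y^0,\dots,Y^l$ approximates its predecessor. The relative tolerance is $O(\delta_0L\ln(3+1/\eta_0))$, and the absolute tolerance is $O(\eta_0L\gamma/(1-\alpha))$.

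The row masses of $A_l$ are at most $\alpha^{2^l}$, so

$$0\le Y^l-f_l=A_lY^l\le\eta/2.$$

Choose $\eta_0$ to be a small constant times $2^{-l}\eta(1-\alpha)/(L\gamma)$. Then choose $\delta_0$ to be a small constant times $\delta/((l+1)L\ln(3+1/\eta_0))$. Repeated use of Proposition 3.1(iii) shows that $f_l$ is a $(\delta,\eta)$-approximation of $\mathcal R(A)f$. □
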